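# Noisy Copies Needed to Adversarially Train Smoothed Lipschitz Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth adversarial training attacks a classifier on $N$ Gaussian copies of each input and then trains it on the same copies. Zhang et al. (2022) used distributed adversarial training (DAT) to raise $N$ from 2 to 20. We determine how much more copies can achieve in the worst case. Consider class scores in $[0,1]$ that are $\Lambda$-Lipschitz in an $n$-dimensional input, independent copies with noise level $\sigma$, and an exact $\ell_2$ attack of radius $r$. When $n\sigma^2/r^2\ge\max\{1,\log N\}$, we construct a classifier whose robust score is underestimated during training by

$$\Omega\Big(\min\Big\{1,\sqrt{n\log(1+\Lambda^2r^2/n)/N}\Big\}\Big).$$

In our example, the expected training gradient has the wrong sign at every parameter value. We also prove an upper bound that matches within a factor $O(\sqrt{\log(2+r/\sigma)})$, so the rate is tight for $r=O(\sigma)$. In that regime the error is $O(\Lambda r/\sqrt N)$ for every Lipschitz score in every dimension, which removes a factor $\sqrt n$ from the standard uniform convergence bound.

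## 1 Introduction

Small changes to an input can alter the prediction of a deep neural network. Adversarial training (AT) defends against them by minimizing a worst-case loss (Madry et al., 2018). Randomized smoothing provides certificates by averaging a classifier over Gaussian noise (Cohen et al., 2019). Smooth adversarial training (Smooth-AT) combines the two, replacing the Gaussian average with an average over $N$ noisy copies (Salman et al., 2019).

Every copy adds to the batch, so a single machine can afford few of them. Zhang et al. (2022) relaxed this constraint with DAT. On CIFAR-10, moving from $N=2$ to $N=20$ improved certified accuracy by up to 2.2 percentage points. Following them, we call the distributed method Smooth-DAT.

**Motivation and challenges.** *First*, the convergence theorem for DAT accounts for iterations, batch size, quantization and attack accuracy. The number of copies acts differently, because it changes the objective being optimized. Its effect remains when the other four resources are unlimited.

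*Second*, the attack is chosen after the noise is drawn. It can tune $n$ pixels against a few samples and find a weakness that the smoothed classifier does not have. General theory excludes this only when $N$ is of order $n$, which is $3072$ on CIFAR-10. We ask how large this error can be and how fast more copies reduce it.

**Contributions.** All results concern independent Gaussian copies and Lipschitz scores.

***(i)*** We prove the lower bound in the abstract, for exact attacks and $n\sigma^2/r^2\ge\max\{1,\log N\}$. In our example, exact optimization of the $N$-copy objective selects a model that is always wrong, although the family contains a robustly correct one (Theorem 1).

***(ii)*** We prove a dimension-free upper bound for every attack, including attacks with unlimited computation (Theorem 2). It shows that the lower bound is tight when $r=O(\sigma)$ (Corollary 1).

***(iii)*** We show that evaluating the attack on fresh noise leaves an error of the same order. This holds when $r/\sigma$ is fixed, $\Lambda^2r^2\le\min\{n,N\}$, and $n$ is large compared with $\log(2N)$ (Proposition 1).

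## 2 Related Work

**Training smoothed classifiers.** Salman et al. (2019) introduced the attack studied here, including its reuse of noise. They and Zhang et al. (2022) examined the number of copies experimentally. We are not aware of earlier matching bounds for it.

**Optimizing over a fixed sample.** For general $\Lambda$-Lipschitz losses on a ball of radius $r$, covering arguments give uniform error $O(\Lambda r\sqrt{n/N})$. The dependence on $n$ is necessary even for convex losses (Shalev-Shwartz et al., 2009; Feldman, 2016). Giordano et al. (2024) also optimize over fixed Gaussian draws, in variational inference, and obtain better dimension dependence for structured models. Our upper bound needs no structure beyond Lipschitz continuity. It uses the fact that the perturbation and the noise enter through their sum.

**Information-theoretic bounds.** Mutual information controls selection bias (Russo and Zou, 2016; Xu and Raginsky, 2017). It has been combined with chaining (Asadi et al., 2018) and with auxiliary Gaussian perturbations (Neu et al., 2021).

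We borrow two further ideas. Lemma 3 is a low signal-to-noise form of the converse for the Gaussian broadcast channel (Bergmans, 1974), proved through estimation errors in the spirit of Guo et al. (2011). The martingale drift in Theorem 2 comes from Föllmer's process; see Lehec (2013). Our contribution is to combine them into a bound on noise reuse.

## 3 Problem Formulation

**Smooth adversarial training.** Fix a labeled input $x\in\mathbb R^n$. Let $F_\theta(u)$ be the probability that model $\theta$ assigns to the correct label at $x+u$. We call it the *score*, and omit $\theta$ when it is fixed. For standard Gaussian vectors $z,z_1,\dots,z_N$, define

$$g(\delta)=\mathbb E F(\delta+\sigma z),\qquad \hat g(\delta)=\frac1N\sum_{j=1}^N F(\delta+\sigma z_j).$$

Norms are Euclidean, and extrema over $\delta$ range over $\|\delta\|\le r$. With two classes, the soft smoothed classifier is robustly correct if $\min_\delta g(\delta)>1/2$.

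**Smooth-DAT.** The intended objective and its $N$-copy version are

$$\Psi_\infty(\theta)=\mathbb E\big[-\log\min_\delta g_\theta(\delta)\big],\qquad \Psi_N(\theta)=\mathbb E\big[-\log\min_\delta\hat g_\theta(\delta)\big].$$

The expectations cover the data of all workers and the noise. With exact attacks, Smooth-DAT is a stochastic gradient method for $\Psi_N$.

**Two errors.** Let $\hat\delta$ be a measurable minimizer of $\hat g$, and set

$$\mathrm{Gap}_N(F)=\min_\delta g(\delta)-\mathbb E\hat g(\hat\delta),\qquad \mathrm{Sub}_N(F)=\mathbb E g(\hat\delta)-\min_\delta g(\delta).$$

Both are nonnegative. The first measures spurious vulnerability on the reused copies. The second measures real vulnerability that the attack misses. Their sum is $\mathbb E[g(\hat\delta)-\hat g(\hat\delta)]$.

## 4 Methodologies

**Constructing a score that overfits.** We give each pixel a rapidly oscillating pattern whose Gaussian average is almost zero. Many shifts of this pattern are pairwise independent, so the attack can find one that is biased on the observed copies. An imaginary Riesz product, a classical device from lacunary series (Salem and Zygmund, 1947), adds these biases over the pixels while keeping the score bounded.

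**Limiting every attack.** We reveal each noise vector gradually along a Brownian path. Dependence between the attack and the noise then appears as a drift. All copies and all times share one drift budget, of order $r^2$, so an average copy receives only order $r^2/N$.

## 5 Error Analysis of Smooth-DAT

**Assumptions.** We use two conditions.

- ($\mathcal A1$) The score $F$ is $\Lambda$-Lipschitz and takes values in $[0,1]$.
- ($\mathcal A2$) The vectors $z_1,\dots,z_N$ are independent standard Gaussians.

Zhang et al. also assume that the inner problem is strongly concave. We do not assume this, and our example does not satisfy it. Throughout, $\Lambda,r,\sigma>0$ and

$$\mathcal C=n\log\Big(1+\frac{\Lambda^2r^2}{n}\Big),\qquad \rho_N=\min\Big\{1,\sqrt{\frac{\mathcal C}{N}}\Big\},\qquad \chi=3+\log\Big(1+\frac{r^2}{\sigma^2}\Big).$$

**Technical challenges.** A perturbation can encode all the copies in its low-order digits, so its mutual information with them may be infinite. Adding noise to the perturbation makes this information finite, but can change a Lipschitz score by an amount proportional to $\sqrt n$. A dimension-free bound must therefore control all noise scales together.

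**Error rate.** We begin with the lower bound.

**Theorem 1.** *Assume $\mathcal A2$ and $n\sigma^2/r^2\ge\max\{1,\log N\}$. There is a number $\kappa\ge c\rho_N$, with $c>0$ absolute, and a family of $\Lambda$-Lipschitz scores $F_\theta:\mathbb R^n\to[1/4,3/4]$, $\theta\in[0,1]$, for a single training example, such that:*

*(a) $\mathrm{Gap}_N(F_1)\ge2\kappa$;*

*(b) $\Psi_N'(\theta)\ge2\kappa$ and $\Psi_\infty'(\theta)\le-2\kappa$ for every $\theta$;*

*(c) $g_0(\delta)<1/2<g_1(\delta)$ for every $\delta$.*

**Proof:** See Appendix B.1. □

Thus $\Psi_N$ is minimized by the incorrect model $\theta=0$, whose intended loss exceeds the optimum by at least $2\kappa$. More iterations, workers or quantization bits cannot change this. Part (b) also holds if the update averages the per-copy cross-entropies at $\hat\delta$, as in Salman et al. (2019).

**Theorem 2.** *Assume $\mathcal A2$, and let $F:\mathbb R^n\to\mathbb R$ be $\Lambda$-Lipschitz. Let $\delta$ be any random vector, arbitrarily dependent on the copies, with $\mathbb E\|\delta\|^2\le r^2$. Then*

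$$\big|\mathbb E[\hat g(\delta)-g(\delta)]\big|\le2\Lambda r\sqrt{\chi/N}.$$

**Proof:** See Appendices B.2 and B.3. □

Theorem 2 covers projected gradient attacks with any number of steps. It also applies to a parameter gradient that is $L$-Lipschitz in the input. Testing against unit vectors shows that reused and fresh noise, at the same perturbation, give expected gradients within $2Lr\sqrt{\chi/N}$ of each other.

**Corollary 1.** *Under $\mathcal A1$ and $\mathcal A2$,*

$$\mathrm{Gap}_N(F)+\mathrm{Sub}_N(F)\le\mathbb E\max_\delta\,[g(\delta)-\hat g(\delta)]\le3\sqrt\chi\,\rho_N.$$

*If all scores satisfy $\mathcal A1$ and are at least $p_0>0$, then for every $\theta$,*

$$0\le\Psi_N(\theta)-\Psi_\infty(\theta)\le\frac{3\sqrt\chi\,\rho_N}{p_0}+\frac1{8p_0^2N}.$$

*The right side also bounds the excess intended loss of any minimizer of $\Psi_N$.*

**Proof:** See Appendix B.4. □

For $r=O(\sigma)$ and $N$ in the range of Theorem 1, the worst-case gap is therefore $\Theta(\rho_N)$. The restriction on $r$ is natural for smoothing. The certified radii tabulated by Zhang et al. have $r/\sigma\le4.2$, for which $\chi<6$.

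The quantity $\mathcal C$ is twice the capacity of $n$ Gaussian channels with total power $r^2$ and noise variance $1/\Lambda^2$. It never exceeds $\Lambda^2r^2$. Hence, once $n\ge\Lambda^2r^2$, additional pixels change the required number of copies by at most a constant factor.

Drawing fresh noise after the attack replaces the error $\mathrm{Gap}_N$ with $\mathrm{Sub}_N$. This can be equally large.

**Proposition 1.** *Assume $\mathcal A2$. There are $c,C>0$, depending only on $r/\sigma$, with the following property. If $\Lambda^2r^2\le\min\{n,N\}$ and $n\ge C\log(2N)$, then some score satisfying $\mathcal A1$ has $\mathrm{Sub}_N(F)\ge c\Lambda r/\sqrt N$ for every choice of minimizer $\hat\delta$.*

**Proof:** See Appendix B.5. □

## 6 Conclusions

For bounded Lipschitz scores and $r=O(\sigma)$, we determined the worst-case error caused by finitely many noisy copies, throughout the range of Theorem 1. A tenfold increase in $N$ improves this rate by at most $\sqrt{10}$, while the number of copies need not grow with the input dimension.

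These are worst-case results, and they do not predict the accuracy of a particular network. We leave open whether the factor $\sqrt\chi$ is necessary when $r\gg\sigma$, and whether correlated copies can do better.

# Supplementary Materials

## A Preliminaries

Below, $\omega,\omega_0,\omega_1,\Omega$ denote standard Gaussian vectors, independent of one another and of the copies and the attack.

**1. Smoothing.** Write $P_sF(x)=\mathbb EF(x+\sqrt s\,\omega)$. If $F$ is $\Lambda$-Lipschitz, then

$$\|\nabla P_sF\|\le\Lambda,\qquad\|\nabla^2P_sF\|_{\rm HS}\le\Lambda/\sqrt s,\tag{1}$$

where HS denotes the Hilbert–Schmidt norm. The second bound follows from Bessel's inequality and the identity $\nabla^2P_sF(x)=s^{-1/2}\mathbb E[\nabla F(x+\sqrt s\,\omega)\omega^\top]$.

**2. Information and estimation** (Guo et al., 2005). Let $\mathbb E\|X\|^2<\infty$, and let $\omega$ be independent of $(X,R)$. Then

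$$I(X;X+\lambda^{-1/2}\omega\mid R)=\frac12\int_0^\lambda\mathbb E\big\|X-\mathbb E[X\mid X+u^{-1/2}\omega,R]\big\|^2du.\tag{2}$$

The integrand is nonincreasing in $u$.

**3. Concentration** (Boucheron et al., 2013). The Gaussian Poincaré inequality states that $\mathbb E\|h(\omega)-\mathbb Eh(\omega)\|^2\le\mathbb E\|Dh(\omega)\|_{\rm HS}^2$.

Suppose a function of $N$ independent variables changes by at most $1/N$ when one variable changes. Then its variance is at most $1/(4N)$. The expected maximum of $J$ such functions exceeds their largest mean by at most $\sqrt{\log J/(2N)}$.

## B Proof Details

### B.1 Proof of Theorem 1

Set $p=r/\sqrt n$ and $S=\sigma^2/p^2$, so that $S\ge\max\{1,\log N\}$. We first treat one pixel.

**Lemma 1.** *Let $k\in\{1,\dots,N\}$, and let $K$ be a prime in $[48^k,2\cdot48^k]$. Let $\zeta_1,\dots,\zeta_N$ be independent standard Gaussian scalars. There is a $(\pi K^2/p)$-Lipschitz function $f:\mathbb R\to[-1,1]$, a shift $s=s(\zeta_1,\dots,\zeta_N)\in[0,p)$, and a number $\gamma\in[\frac1{50}\sqrt{k/N},1]$ such that*

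$$\mathbb Ef(\sigma\zeta_j+s)=-\gamma\ \text{ for every }j,\qquad\sup|P_{\sigma^2}f|\le150e^{-18S}\gamma.$$

*Proof.* Write an integer as $m=Kv+w$ with $0\le w<K$, and define

$$\psi(m)=\cos\frac{2\pi(w+v^2)}K,\qquad f\Big(\frac{p(m+y)}{K^2}\Big)=\psi(m)\sin(\pi y)\quad(0\le y<1).$$

The sequence $\psi$ has period $K^2$ and mean zero. Hence $f$ has period $p$ and mean zero. It is continuous and has the stated Lipschitz constant.

Write $\sigma\zeta_j=p(m_j+y_j)/K^2$, and put $\Sigma_l=\sum_j\psi(m_j+l)$ for $0\le l<K^2$. Let $s=pl/K^2$ for the smallest $l$ minimizing $\Sigma_l$. This rule is symmetric in the copies and does not use the $y_j$. The $\Sigma_l$ sum to zero, so their minimum is never positive.

*Uniform inputs.* First suppose that the $\sigma\zeta_j$ are uniform modulo $p$. Take distinct $h,h'\in\mathbb Z_K$. The map

$$(v,w)\mapsto\big(w+(v+h)^2,\ w+(v+h')^2\big)$$

is a bijection of $\mathbb Z_K^2$, because the difference of its coordinates determines $v$. Thus the $K$ sums $\Sigma_{Kh}$ are pairwise independent.

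Each summand has mean zero, variance $1/2$ and absolute value at most one. A sum $R$ of $t$ independent such terms satisfies $\mathbb ER^2=t/2$ and $\mathbb ER^4\le3t^2/4$. Hölder's inequality gives $\mathbb E|R|\ge\sqrt{t/6}$, so the negative part of $R$ has mean at least $\sqrt{t/24}$. By the Paley–Zygmund inequality,

$$\mathbb P(R\le-\sqrt t/10)\ge1/48.$$

Split the copies into $k$ groups, each of size at least $N/(2k)$. Applying this bound to every group gives

$$\mathbb P(\Sigma_{Kh}\le-\sqrt{kN}/15)\ge48^{-k}\ge1/K.$$

By pairwise independence and the second moment method, at least one of these $K$ events occurs with probability at least $1/2$. Therefore $\mathbb E\min_l\Sigma_l\le-\sqrt{kN}/30$. The $y_j$ are uniform and independent of the $m_j$ modulo $K^2$, so

$$\mathbb E\frac1N\sum_jf(\sigma\zeta_j+s)\le-\frac1{15\pi}\sqrt{k/N}.$$

*Gaussian inputs.* By Poisson summation, the density of any translate of $\sigma\zeta_j$ modulo $p$ has relative error at most

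$$2\sum_{l\ge1}e^{-2\pi^2l^2S}\le\eta:=3e^{-19S}$$

with respect to the uniform density. Passing to Gaussian inputs therefore changes the preceding expectation by at most $N\eta\le3e^{-17}/\sqrt N$. This gives $\gamma\ge\frac1{50}\sqrt{k/N}$, and symmetry makes the expectation the same for every $j$. Finally, $\sup|P_{\sigma^2}f|\le\eta\le150e^{-18S}\gamma$. □

For a function $H$, write $\bar H=P_{\sigma^2}H$ and $\hat H(\delta)=\frac1N\sum_jH(\delta+\sigma z_j)$.

**Lemma 2.** *There is a $\Lambda$-Lipschitz function $H:\mathbb R^n\to[-1/8,1/8]$ and a number $\kappa$ with $c\rho_N\le\kappa\le\min\{1/96,\Lambda r\}$, where $c>0$ is absolute, such that*

$$\mathbb E\min_\delta\hat H(\delta)\le-3\kappa,\qquad\sup|\bar H|\le e^{-S}\kappa.$$

*Proof.* Let $q=\Lambda r/\sqrt n$. Choose the largest $k\in\{1,\dots,N\}$ with $4\cdot48^{2k}\le q$, or $k=1$ if none exists. Take $K,f,\gamma$ from Lemma 1, and set

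$$a=\min\Big\{1,\frac q{K^2},\frac1{\sqrt n\gamma}\Big\},\qquad u=\frac a{\sqrt n},\qquad\vartheta=nu\gamma,\qquad\kappa=\frac\vartheta{96}.$$

Then $\vartheta\le\min\{1,\Lambda r\}$. Define

$$H(x)=\frac1{16}\,\mathrm{Im}\prod_{l=1}^n\big(1+\mathrm iu f(x_l)\big).$$

Every subproduct has modulus at most $(1+u^2)^{n/2}\le\sqrt e$. Hence $|H|\le1/8$, and almost everywhere

$$\|\nabla H\|\le\frac{\sqrt e}{16}\cdot\sqrt n\,u\cdot\frac{\pi K^2}p\le\frac{aK^2\sqrt n}r\le\Lambda.$$

Apply the shift of Lemma 1 separately to each pixel. The resulting $\delta$ has norm at most $p\sqrt n=r$, and the coordinates of $\delta+\sigma z_j$ are independent. Thus

$$\mathbb E\hat H(\delta)=\tfrac1{16}\mathrm{Im}(1-\mathrm iu\gamma)^n\le-\tfrac1{16}\sin\big(n\arctan(u\gamma)\big)\le-\frac\vartheta{32}=-3\kappa.$$

Here we used $\pi t/4\le\arctan t\le t$ and $\sin t\ge2t/\pi$ on $[0,1]$.

Gaussian smoothing also factorizes over the pixels. Therefore

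$$|\bar H|\le\tfrac1{16}\big(\exp(150e^{-18S}\vartheta)-1\big)\le1800e^{-18S}\kappa\le e^{-S}\kappa.$$

It remains to bound $\vartheta=\min\{1,\sqrt n\gamma\min(1,q/K^2)\}$ from below, up to absolute constants.

- If $q<4\cdot48^2$, then $k=1$ and $\vartheta\gtrsim\min\{1,q\sqrt{n/N}\}\ge\rho_N$.
- Otherwise $q\ge K^2$, so $\vartheta\gtrsim\min\{1,\sqrt{nk/N}\}$. Either $k=N$, or maximality gives $k\gtrsim\log(1+q^2)$. In both cases $\vartheta\gtrsim\rho_N$. □

*Proof of Theorem 1.* Define

$$F_\theta=\tfrac12-\kappa+\theta(2\kappa+H).$$

These scores are $\Lambda$-Lipschitz and lie in $[1/4,3/4]$. Since $|\bar H|\le\kappa/2$, Lemma 2 gives (a) and (c). For (b), note that

$$\Psi_N(\theta)=-\mathbb E\log\big(\tfrac12-\kappa+\theta(2\kappa+\min\hat H)\big).$$

This function is convex, and its derivative at zero is at least $\kappa/(\frac12-\kappa)\ge2\kappa$. On the other hand,

$$\Psi_\infty'(\theta)=-\frac{2\kappa+\min\bar H}{\min g_\theta}\le-\frac{3\kappa/2}{3/4}=-2\kappa.$$

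A minimizer of $\hat H$ is an exact attack for every $\theta$. At this attack, the expected average of the per-copy cross-entropies is also convex in $\theta$, with the same derivative at zero. This proves the variant mentioned after the theorem. □

### B.2 A shared budget for all copies

In this subsection and the next, rescale so that $\sigma=1$. This preserves $\Lambda r$ and $r/\sigma$. Let $Z=(z_1,\dots,z_N)$, and let $\delta$ be as in Theorem 2. Define

$$U_\lambda=Z+\lambda^{-1/2}\Omega,\qquad Y_\mu=\delta+\mu^{-1/2}\omega,$$

$$D(\lambda,\mu)=\mathbb E\big\|\mathbb E[Z\mid U_\lambda,Y_\mu]-\mathbb E[Z\mid U_\lambda]\big\|^2.$$

By orthogonality, $D$ is the reduction in mean squared error for $Z$ obtained by also observing $Y_\mu$. In particular, it is nondecreasing in $\mu$.

**Lemma 3.** $\displaystyle\int_0^\infty\frac{D(\lambda,\lambda+2)}{\lambda+2}\,d\lambda\le r^2.$

*Proof.* Let $J(\lambda,\mu)=I(\delta;Y_\mu\mid U_\lambda)$, where $U_0$ is constant. By (2), the ratio $J(\lambda,\mu)/\mu$ is nonincreasing in $\mu$ and lies in $[0,r^2/2]$.

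The variables $U_\lambda,Z,\delta,Y_\mu$ form a Markov chain. The chain rule and (2) give

$$J(\lambda,\mu)=I(\delta;Y_\mu)-I(U_\lambda;Y_\mu),$$

$$I(U_\lambda;Y_\mu)=I(Z;U_\lambda)-I(Z;U_\lambda\mid Y_\mu)=\frac12\int_0^\lambda D(u,\mu)\,du.$$

Fix $\epsilon>0$, and put $\lambda_i=i\epsilon$ and $\mu_i=\lambda_i+2$. The two monotonicity properties imply

$$\begin{aligned}\frac1{2\mu_i}\int_{\lambda_{i-1}}^{\lambda_i}D(u,u+2)\,du&\le\frac{J(\lambda_{i-1},\mu_i)-J(\lambda_i,\mu_i)}{\mu_i}\\&\le\frac{J(\lambda_{i-1},\mu_{i-1})}{\mu_{i-1}}-\frac{J(\lambda_i,\mu_i)}{\mu_i}.\end{aligned}$$

Summing over $i\ge1$ gives $\int_0^\infty D(u,u+2)/(u+2+\epsilon)\,du\le r^2$. Let $\epsilon\downarrow0$. □

We now express this budget in terms of drifts. Let $B$ be an independent Brownian motion in $\mathbb R^n$. Then $\beta_t=(1-t)\int_0^t(1-s)^{-1}dB_s$ is a Brownian bridge. For a fixed copy $j$ and $t<1$, set

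$$W_t=tz_j+\beta_t,\qquad V_t=z_j-\frac{\beta_t}{1-t},\qquad X_t=W_t+t\delta,\qquad Y=\delta+\frac{\omega_0}{\sqrt2}.$$

In the filtration generated by $Z,\delta$ and the past of $B$, the process $V$ is a martingale, and

$$dW_t=V_t\,dt+dB_t.\tag{3}$$

Let $\mathcal H_t$ be generated by $(X_s)_{s\le t}$. Define

$$v_t=\mathbb E[V_t\mid\mathcal H_t],\qquad\tilde v_t=\mathbb E[V_t\mid\mathcal H_t,Y],\qquad\mathcal E_j=\int_0^1(1-t)\,\mathbb E\|\tilde v_t\|^2dt.$$

**Lemma 4.** $\sum_{j=1}^N\mathcal E_j\le4r^2.$

*Proof.* Fix $t\in(0,1)$. The path

$$X_s-\tfrac stX_t=\beta_s-\tfrac st\beta_t,\qquad s\le t,$$

is independent of $(Z,\delta,Y,\beta_t)$. Hence $v_t=\mathbb E[V_t\mid X_t]$ and $\tilde v_t=\mathbb E[V_t\mid X_t,Y]$. Bayes' formula gives versions that are jointly measurable in $t$.

Put $\lambda=2t/(1-t)$. The vector $\beta_t/t$ has covariance $(2/\lambda)I$, so at this fixed time we may represent it as $\lambda^{-1/2}(\Omega_j+\omega_1)$. With $Y'=\delta+\lambda^{-1/2}\omega_1$, we have

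$$X_t/t=U_{\lambda,j}+Y',\qquad V_t=z_j-\tfrac12\sqrt\lambda\,(\Omega_j+\omega_1).$$

Consider

$$V'=z_j-\sqrt\lambda\,\Omega_j=(1+\lambda)\big(z_j-\mathbb E[z_j\mid U_\lambda]\big).$$

The difference $V'-V_t$ is a multiple of $\omega_1-\Omega_j$, which is centered and independent of $(X_t,Y)$. Therefore $\tilde v_t=\mathbb E[V'\mid X_t,Y]$. Jensen's inequality gives

$$\mathbb E\|\tilde v_t\|^2\le(1+\lambda)^2\,\mathbb E\big\|\mathbb E[z_j\mid U_\lambda,Y,Y']-\mathbb E[z_j\mid U_\lambda]\big\|^2.$$

The weighted mean $(2Y+\lambda Y')/(\lambda+2)$ observes $\delta$ with Gaussian noise of variance $1/(\lambda+2)$. The remaining observation $Y-Y'$ is independent of this mean and $(Z,U_\lambda)$ jointly. Thus the right sides sum over $j$ to $(1+\lambda)^2D(\lambda,\lambda+2)$.

Finally, $1-t=2/(\lambda+2)$ and $dt=2\,d\lambda/(\lambda+2)^2$. By Lemma 3,

$$\sum_j\mathcal E_j\le\int_0^\infty\frac{4(1+\lambda)^2}{(\lambda+2)^3}D(\lambda,\lambda+2)\,d\lambda\le4r^2.\qquad\square$$

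### B.3 Proof of Theorem 2

Fix $j$ and write $\tau=1-t$. By orthogonality, $\mathcal E_j=\alpha_1^2+\alpha_2^2$, where

$$\alpha_1^2=\int_0^1\tau\,\mathbb E\|v_t\|^2dt,\qquad\alpha_2^2=\int_0^1\tau\,\mathbb E\|\tilde v_t-v_t\|^2dt.$$

*Step 1: remove the drift $v$.* As the projection of a martingale onto a smaller filtration, $v$ is an $\mathcal H$-martingale. Thus $\mathbb E\langle v_s,v_t\rangle=\mathbb E\|v_s\|^2$ for $s\le t$. For $A_t=\int_0^tv_s\,ds$ and $T<1$, it follows that

$$\mathbb E\|A_T\|^2=2\int_0^T(T-s)\,\mathbb E\|v_s\|^2ds\le2\alpha_1^2.\tag{4}$$

Let $a_t=X_t-A_t$, which is $\mathcal H_t$-measurable, and define

$$\Phi_t=P_\tau F(\delta+W_t-A_t)=P_\tau F(a_t+\tau\delta).$$

Then $\Phi_0=g(\delta)$. Apply Itô's formula using (3). The heat equation cancels the second-order term, and the stochastic integral has mean zero by (1). Hence

$$\mathbb E\Phi_T-\mathbb Eg(\delta)=\int_0^T\mathbb E\big\langle\nabla P_\tau F(a_t+\tau\delta),\,V_t-v_t\big\rangle\,dt.\tag{5}$$

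*Step 2: bound the remaining drift.* Define

$$G_t=\nabla P_{\tau-\tau^2/2}F(a_t+\tau Y).$$

Averaging $G_t$ over $\omega_0$ gives $\nabla P_\tau F(a_t+\tau\delta)$, while $V_t-v_t$ does not involve $\omega_0$. Moreover, $G_t$ is determined by $\mathcal H_t$ and $Y$. The integrand in (5) therefore equals

$$\mathbb E\langle G_t,V_t-v_t\rangle=\mathbb E\langle G_t,\tilde v_t-v_t\rangle.$$

Since $\mathbb E[\tilde v_t-v_t\mid\mathcal H_t]=0$, we may subtract $\nabla P_\tau F(a_t)$ from $G_t$. Split this difference into its fluctuation in $\omega_0$ and its mean over $\omega_0$. The Poincaré inequality and (1) give

$$\mathbb E\|G_t-\nabla P_\tau F(a_t)\|^2\le\frac{\tau^2}2\cdot\frac{\Lambda^2}{\tau/2}+\frac{\Lambda^2}\tau\cdot\tau^2r^2=\Lambda^2\tau(1+r^2).$$

Without the subtraction, we have $\|G_t\|\le\Lambda$. Use the better of these bounds at each time and apply Cauchy–Schwarz to (5):

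$$\begin{aligned}|\mathbb E\Phi_T-\mathbb Eg(\delta)|&\le\Lambda\alpha_2\Big(\int_0^1\frac{\min\{1,\tau(1+r^2)\}}\tau\,d\tau\Big)^{1/2}\\&=\Lambda\alpha_2\sqrt{1+\log(1+r^2)}.\end{aligned}\tag{6}$$

*Step 3: combine the bounds.* By Lipschitz continuity,

$$|\mathbb E\Phi_T-\mathbb EF(\delta+z_j)|\le\Lambda\big(\sqrt{n(1-T)}+\mathbb E\|W_T-z_j\|+\mathbb E\|A_T\|\big).$$

The first two terms vanish as $T\uparrow1$. Equations (4) and (6) now give

$$|\mathbb EF(\delta+z_j)-\mathbb Eg(\delta)|\le\Lambda\Big(\sqrt2\,\alpha_1+\sqrt{1+\log(1+r^2)}\,\alpha_2\Big)\le\Lambda\sqrt{\chi\mathcal E_j}.$$

By Lemma 4, $\frac1N\sum_j\sqrt{\mathcal E_j}\le2r/\sqrt N$. Averaging over $j$ completes the proof. □

### B.4 Proof of Corollary 1

The first inequality follows from the definitions. The expected maximum is at most one, so it suffices to bound it by $3\sqrt{\chi\mathcal C/N}$. Let $q=\Lambda r/\sqrt n$.

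If $q\le1$, then $\Lambda^2r^2\le\mathcal C/\log2$. Apply Theorem 2 to a measurable maximizer of $g-\hat g$, and note that $2/\sqrt{\log2}<3$.

If $q>1$, cover the attack ball by $J\le(1+2q)^n$ balls of radius $\sqrt n/\Lambda<r$. On each ball, Theorem 2 applied to a translate of $F$ bounds the expected maximum by $2\sqrt{\chi n/N}$. Each maximum changes by at most $1/N$ when one copy changes. Since $n\le\mathcal C/\log2$, $\log J\le2\mathcal C$ and $\chi\ge3$, we obtain

$$\mathbb E\max_\delta[g-\hat g]\le2\sqrt{\frac{\chi n}N}+\sqrt{\frac{\log J}{2N}}\le3\sqrt{\frac{\chi\mathcal C}N}.$$

For the loss bound, fix an example and let $R=\min\hat g\ge p_0$. Then $\mathbb ER=\min g-\mathrm{Gap}_N(F)$ and $\operatorname{Var}R\le1/(4N)$. Jensen's inequality and Taylor's theorem give

$$0\le\mathbb E[-\log R]+\log\min g\le\frac{\mathrm{Gap}_N(F)}{p_0}+\frac1{8p_0^2N}.$$

Average this over the data. If $\hat\theta$ minimizes $\Psi_N$, then $\Psi_\infty(\hat\theta)\le\Psi_N(\hat\theta)\le\Psi_N(\theta)$ for every $\theta$, which proves the last claim. □

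### B.5 Proof of Proposition 1

The constants $c_i>0$ below depend only on $r/\sigma$. For $C$ large enough, Lemma 2 applies in dimension $n-1$ with Lipschitz constant $\Lambda/2$ and $S=(n-1)\sigma^2/r^2$. Since $\Lambda^2r^2\le\min\{n,N\}$, it provides $H$ and $\kappa\ge c_1\Lambda r/\sqrt N$. Define

$$F(x_0,x')=\tfrac12+H(x')+\tfrac\kappa2\sin(x_0/r).$$

This score satisfies $\mathcal A1$, because $\kappa\le\min\{1/96,\Lambda r\}$.

Write $\hat\delta=(\delta_0,\delta')$. The sine term varies by at most $\kappa$, so optimality gives $\hat H(\delta')\le\min\hat H+\kappa$. Hence $\mathbb E[\bar H(\delta')-\hat H(\delta')]\ge\kappa$. Apply Theorem 2 to $H$ and $\delta'$, with radius $(\mathbb E\|\delta'\|^2)^{1/2}\le r$. It yields

$$\kappa\le\Lambda\sqrt{\chi\,\mathbb E\|\delta'\|^2/N},\qquad\text{so}\qquad\mathbb E\|\delta'\|^2\ge c_2r^2.$$

Thus the attack spends a constant fraction of its budget on the spurious component. The ball constraint implies $r+\delta_0\ge\|\delta'\|^2/(2r)$. Smoothing multiplies the sine term by $e^{-\sigma^2/(2r^2)}$, and $\sin'\ge\cos1$ on $[-1,1]$. Comparing with the perturbation $(-r,0)$ gives

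$$\mathrm{Sub}_N(F)\ge\frac\kappa2e^{-\sigma^2/(2r^2)}\cos(1)\,\frac{\mathbb E\|\delta'\|^2}{2r^2}-2e^{-S}\kappa\ge(c_3-2e^{-S})\kappa.$$

For $C$ large enough, $2e^{-S}\le c_3/2$, and the claim follows. □
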